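# Black-Box Weights for Exact Geometric Bipartite Matching on the N × N Grid Need Nearly N² Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Euclidean minimum-weight perfect matching (EWPM) between two sets of points of the $N\times N$ integer grid. For polynomially bounded $N$, Bhore, Equbal and Gurjar solved it in NC up to an inverse-polynomial additive error, by replacing each distance with a small integer determined by the two endpoints. They also gave instances with $O(n)$ points and $N=O(n^5)$ whose two best matchings agree to $\Omega(n\log n)$ bits.

First, we determine, up to a logarithmic factor, how long such black-box weights must be to give the exact optimum on every instance in the grid: $\Omega(N^2\log\log N/\sqrt{\log N})$ bits are necessary, even for random weights, and $O(N^2\sqrt{\log N})$ bits suffice. Our construction also shrinks the grid in the $\Omega(n\log n)$ bound to side $n^{1/2+\varepsilon}$. Next, for a small random perturbation of the Euclidean norm, we find the exact orders: $\Theta(N^2)$ bits for bipartite matching, but only $\Theta(N)$ bits for non-bipartite matching.

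## 1 Introduction

Known fast parallel algorithms for weighted perfect matching need small integer weights. The RNC algorithm of Mulmuley, Vazirani and Vazirani [MVV87] uses the weights as exponents, and so allows only $O(\log n)$ bits. It was derandomized for planar bipartite graphs [DKR10, TV12] and, at quasi-polynomial cost, for all bipartite graphs [FGT16]. Recently, Chatterjee, Ghosh, Gurjar, Raj and Thierauf [CGGRT26] placed weighted bipartite matching in NC, again for polynomially bounded weights. For irrational weights, the remaining issue is the size of the integers that can stand in for them.

**Geometric Bipartite Matching.** An *instance* consists of two disjoint sets $A$ and $B$ of equal size in the $N\times N$ integer grid. EWPM asks for a perfect matching between $A$ and $B$ of minimum total length. Bhore, Equbal and Gurjar [BEG24] approximate it in NC. Their weight function combines the truncated distance with the tie-breaking weights of [TV12]. It is black-box: the weight of an edge is a function of its two endpoints.

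Call any function $w$ from ordered pairs of grid points to $\{0,\dots,2^\beta-1\}$ a *weight scheme with $\beta$ bits*. It need not approximate the distance or be translation invariant. The scheme *solves* an instance if every perfect matching of minimum $w$-weight has minimum length. It is *exact* if it solves all instances.

**Question 1.** *How many bits does an exact weight scheme need?*

In [BEG24] it is shown that, on a grid of side $O(n^5)$, the two best matchings can differ by at most $1/(n-1)!$. In terms of the grid, they agree to $\Omega(N^{1/5}\log N)$ bits. A small gap alone does not bound weight schemes, since a scheme is free to exaggerate it.

### 1.1 Our Contribution

Our main result answers Question 1 up to a logarithmic factor.

**Theorem 1.** *For the Euclidean norm, every exact weight scheme on the $N\times N$ grid has*
$$\Omega\big(N^2\log\log N/\sqrt{\log N}\big)$$
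*bits, and some exact scheme has $O(N^2\sqrt{\log N})$ bits.*

*The lower bound also holds for a random scheme that solves each instance with probability at least $2/3$. Divided by $\log S$, it holds for a list of $S$ schemes, $2\le S\le 2^N$, in which each instance is solved by at least one member.*

Thus a single weight must be almost as long as the $O(N^2)$-bit description of a whole instance. Random schemes and lists are the forms in which weights are chosen in [MVV87] and [FGT16].

We can also bound the number of points. For $0<a\le b$ put
$$H(a,b)=H(b,a)=a\log_2(1+b/a).$$
For integers this is $\Theta(\log\binom{a+b}{a})$. It is increasing in each argument, and changes by at most a constant factor when the arguments do.

**Theorem 2.** *There is a constant $n_0$ such that the following holds for the Euclidean norm. Let $n_0\le n\le N^2$ and $H=H(n,N^2/\sqrt{\log N})$. Some instance with at most $n+n$ points has a unique optimum and a second perfect matching that is longer by at most $2^{-\Omega(H)}$. Any scheme, deterministic or random as above, for the instances with at most $n+n$ points has $\Omega(H)$ bits.*

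For fixed $\varepsilon>0$ this gives $\Omega(n\log n)$ bits on a grid of side $n^{1/2+\varepsilon}$. The exponent $1/2$ is best possible, since the points must fit in the grid.

Next, we consider other norms and the non-bipartite problem, in which any two points of an even-sized set may be matched.

**Theorem 3.** *With constants depending on the norm, the following hold.*

1. *For the $\ell_p$ norm with an integer $p\ge3$, Theorem 2 holds with $H=H(n,N^2)$. Exact schemes need $\Omega(N^2)$ bits, and $O(N^2\log N)$ bits suffice.*
2. *For every $\varepsilon>0$, there is a norm within a factor $1+\varepsilon$ of the Euclidean norm for which Theorem 2 holds with $H=H(n,N^2)$ and is tight: truncating distances to $O(H)$ bits solves all instances with at most $n+n$ points.*
3. *For non-bipartite matching, the best exact scheme has $\Theta(N)$ bits for the norm of part 2. It has $\Omega(N)$ bits for the norms of part 1, and $\Omega(N/\log^{1/4}N)$ bits for the Euclidean norm.*

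Section 2 contains the bipartite lower bounds. Section 3 contains the upper bounds and the non-bipartite case.

The main difficulty is to fit nearly $N^2$ edges of length $\Omega(N)$, in prescribed directions, into one cycle whose two perfect matchings include the optimum. We pack them into a zigzag in which neighbouring edges can be as close as $O(1/N)$. The spacing is chosen so that every shortcut crosses an edge of the zigzag.

### 1.2 Related Work

The closest work is [BEG24], whose conference version also treats $\ell_p$ norms. From it we take the use of the quadrilateral inequality, and the plan of finding two close sums by pigeonhole and placing them on a cycle. The pigeonhole argument for square roots appears in Cheng and Li [CL10]. Known general separation bounds for sums of square roots allow exponentially many bits; see [EHS24].

Replacing real weights by equivalent integers is classical; see Frank and Tardos [FT87]. Balaji and Datta [BD24] did this for square roots of small integers, and our upper bound in Theorem 1 is the same standard argument. Deriving large weights from a long chain of comparisons is familiar from threshold functions; see [Hås94].

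Long edges in optimal non-bipartite matchings are known to be scarce [BE93]. Passing to a generic norm to obtain sharp bounds is in the spirit of Alon, Bucić and Sauermann [ABS25].

## 2 Lower Bound

We work with any strictly convex norm that is invariant under changing the sign of a coordinate and under swapping the coordinates. Write $d(u,v)=\|u-v\|$. Constants may depend on the norm.

If two non-parallel segments $ab$ and $a'b'$ cross at a point interior to both, the strict triangle inequality at that point gives
$$d(a,b)+d(a',b')>d(a,b')+d(a',b).\tag{1}$$

Given real *potentials* $\pi$ on the points, the *slack* of a pair that may be matched is $\sigma(u,v)=d(u,v)-\pi(u)-\pi(v)$. A pair of slack zero is *tight*. The length of a perfect matching is the sum of all potentials plus its total slack. This gives the following criterion.

$(\ast)$ *If all slacks are nonnegative and the tight pairs form a Hamiltonian path, then the perfect matching in that path is the unique optimum.*

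### 2.1 Comparison Families

The *alternating sum* of a path is the length of its first edge, minus that of the second, plus that of the third, and so on.

**Definition 1.** A *comparison family of size $T\ge2$* consists of reals $X_1<\dots<X_T$ and paths $P_1,\dots,P_T,Q_1,\dots,Q_T$ on grid points. The paths have a common start, a common end, and an even number of edges each. We require that:

- both $P_i$ and $Q_i$ have alternating sum $X_i$;
- for $i\ne j$, the union $P_i\cup Q_j$ is a cycle on distinct points. Put these alternately in $A$ and $B$, with the start in $A$. The resulting instance has a unique optimum, which is contained in the cycle.

**Lemma 1.** *Suppose the $N\times N$ grid contains a comparison family of size $T$. In one of its instances, a second perfect matching is within $O(N^3/T)$ of the optimum. A scheme that solves all its instances has at least $\log_2T-O(\log N)$ bits. A random scheme that solves each with probability at least $2/3$ has $\Omega(\log T)-O(\log N)$ bits.*

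*Proof.* Let $M$ consist of the odd-numbered edges of $P_i$ and the even-numbered edges of $Q_j$, and let $M'$ be the rest of the cycle. Then $d(M)-d(M')=X_i-X_j$. Since $|X_i|=O(N^3)$, two consecutive values give the first statement.

Let $F_i$ and $G_j$ be the alternating sums of $P_i$ and $Q_j$ under a $\beta$-bit scheme $w$. They are integers of absolute value at most $N^22^\beta$, and $w(M)-w(M')=F_i-G_j$. If $w$ solves the instance, then $F_i-G_j$ has the sign of $i-j$. If it solves all of them, then
$$F_1<G_2<F_3<G_4<\cdots,$$
and so $T\le 2N^22^\beta+1$.

A random scheme gives a public-coin protocol for comparing integers $x,y\in[1,T/2]$: Alice sends $F_{2x}$, and Bob compares it with $G_{2y-1}$. The message has $\beta+O(\log N)$ bits. Any one-way public-coin protocol that compares two $m$-bit integers with error at most $1/3$ sends $\Omega(m)$ bits [MNSW98]. ∎

### 2.2 Zigzags

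Call $(x,y)\in\mathbb Z^2$ *reduced* if $0\le y\le x$ and $\gcd(x,y)=1$. Its *width* is $x$ and its *slope* is $y/x$. Every lattice length is an integer multiple of the length of a reduced vector.

Let $C\ge40$ be a large integer depending only on the norm. Let $L$ be a positive integer and put $W=CL$. In this subsection, the constants in $O(\cdot)$ do not depend on $C$.

**Construction 1.** We are given nonempty sets $V_0,\dots,V_{t-1}$ of reduced vectors of width at most $L$, where no slope in $V_i$ exceeds a slope in $V_{i+1}$. Let $s_i$ be the least slope in $V_i$, and $q_i$ the width of the vector attaining it. Let $s_t$ be the largest slope in $V_{t-1}$. We assume
$$s_t-s_0\le 1/C,\qquad \sum_{i<t}1/q_i\le 3L.\tag{2}$$
Put $e_i=W(s_{i+1}-s_i)+1/q_i$ for $i<t$, and $e_t=1$. For $0\le i\le t$, define smoothed spacings and guide lines by
$$h_i=\sum_{j=0}^t2^{-|i-j|}e_j,\qquad g_i(x)=s_ix+4(h_0+\dots+h_{i-1}).$$

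- Let $a_0=(0,0)$ and $a_t=(0,\lceil g_t(0)\rceil)$.
- For $0<i<t$, round the intercept of $g_i$ up to a multiple of $1/q_i$. The resulting line has a lattice point in every $q_i$ consecutive columns. Let $a_i$ be one with $x$-coordinate in $[W/40,\,W/40+L)$.
- For $i<t$ and $v\in V_i$, the two rightmost points of $a_i+\mathbb Zv$ with $x$-coordinate at most $W$ are the *options* of $(i,v)$.

A *zigzag* is a path $a_0,b_0,a_1,b_1,\dots,b_{t-1},a_t$ in which each $b_i$ is an option of $(i,v)$ for some $v\in V_i$.

Every zigzag has the following properties.

**(I)** For $i<t$ we have $1/2\le h_{i+1}/h_i\le2$ and $2e_i+e_{i+1}\le2h_i$. By (2), $\sum h_i\le3\sum e_i\le15L$.

**(II)** Let $f_i$ be the line through $a_i$ and $b_i$, and let $f_t$ be the line through $a_t$ of slope $s_t$. On $[0,W]$ we have $|f_i-g_i|\le e_i$ and $4h_i\le g_{i+1}-g_i\le4h_i+e_i$. By (I),
$$2h_i\le f_{i+1}(x)-f_i(x)\le6h_i\qquad(0\le x\le W).$$

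**(III)** Each $a_i$ has $x$-coordinate in $[0,W/20]$, and each $b_i$ has $x$-coordinate in $[19W/20,W]$.

**(IV)** All points are within vertical distance $O(L)$ of the line $y=s_0x$. Hence $b_i=W(1,s_0)+O(L)$, and $a_i=\frac W{40}(1,s_0)+O(L)$ for $0<i<t$.

**Claim 1.** *Let $\pi$ be the potentials with $\pi(a_0)=0$ that make all edges of a zigzag tight. Then every other pair $(a_i,b_j)$ has positive slack.*

*Proof.* The edges are the pairs with $j\in\{i-1,i\}$. Suppose $j=i+1$. The points $a_i,b_i,b_{i+1},a_{i+1}$ lie in this cyclic order on the boundary of the trapezoid between $f_i$ and $f_{i+1}$ over $[0,W]$. So $a_ib_{i+1}$ crosses $a_{i+1}b_i$. The other three pairs in (1) are tight, which gives $\sigma(a_i,b_{i+1})>0$.

For $|i-j|\ge2$ we use induction on $|i-j|$. Let $h$ be the sum of the $h_r$ with $\min(i,j)\le r<\max(i,j)$. Each term has a neighbour at least half its size, so each is at most $2h/3$. Hence some index $k$ strictly between $i$ and $j$ splits the sum into two parts, both in $[h/6,5h/6]$.

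By (II), the points $a_i$ and $b_j$ lie on opposite sides of $f_k$, at vertical distances in $[h/3,5h]$. The segment $a_ib_j$ therefore meets $f_k$ at a fraction between $1/16$ and $15/16$ of its length. Since $\frac1{16}\cdot\frac{19}{20}>\frac1{20}$, the meeting point has $x$-coordinate strictly between $W/20$ and $19W/20$. By (III), it is interior to the tight edge $a_kb_k$. Now (1) and induction give
$$\sigma(a_i,b_j)>\sigma(a_i,b_k)+\sigma(a_k,b_j)\ge0.\qquad∎$$

The alternating sum of a zigzag is $\sum_{i<t}\phi_i(b_i)$, where
$$\phi_i(b)=d(a_i,b)-d(a_{i+1},b).$$
We now join one zigzag to the mirror image of another.

**Claim 2.** *If the zigzags have $T\ge2$ distinct alternating sums, then a grid of side $3W$ contains a comparison family of size $T$ whose instances have $2t+2t$ points.*

*Proof.* Let $P_1,\dots,P_T$ be zigzags with increasing alternating sums. Let $Q_i$ be the reflection of $P_i$ in the $y$-axis, and write $\bar u$ for the reflection of a point $u$. Only $a_0$ and $a_t$ lie on the axis, so each $P_i\cup Q_j$ is a cycle on $4t$ distinct points. By (IV), all these cycles fit in one grid of side $3W$.

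Take two zigzags with different alternating sums, and let $\pi,\pi'$ be their potentials from Claim 1. We first show that
$$|\pi(a_i)-\pi'(a_i)|=O(L).\tag{3}$$
For any option $b$ at step $r$, the points $a_r,b,a_{r+1}$ are within vertical distance $7h_r$ of $g_r$. Projecting them vertically onto $g_r$ changes $\phi_r(b)$ by $O(h_r)$. After the projection the points are collinear with $b$ rightmost, so the value no longer depends on $b$. Since $\pi(a_i)=-\sum_{r<i}\phi_r(b_r)$, property (I) gives (3).

Use $\pi$ on the first zigzag and $\pi'$ on the reflection of the second. Give $a_t$ the smaller of its two potentials. These two values differ, so exactly one cycle edge acquires positive slack. By Claim 1, all non-edges within either half have positive slack.

It remains to check pairs from opposite halves. By symmetry it suffices to consider $(\bar a_i,b_j)$ with $0<i<t$. By (3), Claim 1 and (IV), its slack is at least
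$$d(\bar a_i,b_j)-d(a_i,b_j)-O(L)\ \ge\ \frac W{40}\Big(\|(41,39s_0)\|-\|(39,39s_0)\|\Big)-O(L).$$
By symmetry and strict convexity, $\|(x,y)\|$ is strictly increasing in $x\ge0$. So the bracket has a positive minimum over $s_0\in[0,1]$. As $W=CL$, the slack is positive when $C$ is large. The tight pairs form a Hamiltonian path, and $(\ast)$ applies. ∎

### 2.3 Counting Alternating Sums

Two nonzero lattice lengths are in the same *class* if their ratio is rational. Call the norm *independent* if lengths from distinct classes are linearly independent over $\mathbb Q$. A rational combination of lengths then has a well-defined component in each class. Let $K(L)$ be the number of classes represented by reduced vectors of width at most $L$.

**Claim 3.** *Let the norm be independent, let $k=\lceil K(L)/C\rceil$, and let $m$ be an integer with $1\le m\le L^2$. Then Construction 1 has an input with $t\le m$ whose zigzags have $2^{\Omega(H(m,k))}$ distinct alternating sums.*

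*Proof.* By pigeonhole, there are $k$ reduced vectors of width at most $L$, from distinct classes, whose slopes lie in an interval of length $1/C$. Sort them by slope.

- Case (i): $m\le k$. Put $R=\lfloor k/m\rfloor$. Let $V_0,\dots,V_{m-1}$ be consecutive blocks of $R$ vectors each.
- Case (ii): $m>k$. Put $R=\lfloor\sqrt{m/k}\rfloor$. Let the $V_i$ be singletons, with each vector repeated $R$ times. Then $t=kR\le m$.

At most $2q$ reduced vectors have width $q$. Splitting at width $\sqrt j$, we see that the reciprocal widths of $j$ distinct reduced vectors sum to at most $3\sqrt j$. In both cases $\sum1/q_i\le3\sqrt m\le3L$, so (2) holds.

Let $b$ and $b+v$ be the options of $(i,v)$, and put $u=b-a_{i+1}$. Then
$$\phi_i(b+v)-\phi_i(b)=\|v\|+\|u\|-\|u+v\|.$$
The component of this number in the class of $\|v\|$ is one of
$$\|v\|,\quad\|v\|+\|u\|,\quad\|v\|-\|u+v\|,\quad\|v\|+\|u\|-\|u+v\|.$$
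None of these is zero. The third is negative by (III). The fourth is positive because $u$ is not parallel to $v$, by (II).

Mark each class independently with probability $1/2$. Call $(i,v)$ *good* if the class of $\|v\|$ is marked, and each of $\|u\|$ and $\|u+v\|$ lies either in that class or in an unmarked one. This has probability at least $1/8$. Fix a marking for which at least an eighth of the pairs are good, and project all numbers onto the marked classes. For a good pair, $\phi_i(b)$ and $\phi_i(b+v)$ project to two distinct rational multiples of $\|v\|$.

At steps with no good pair, fix $b_i$ arbitrarily. At the other steps, use only options of good pairs.

In Case (i), a step with $r$ good pairs offers at least $1+r$ projections, and different steps involve disjoint classes. In Case (ii), a vector with $r$ good pairs contributes a sum of $r$ two-element subsets of a line. This sum has at least $1+r$ elements, and different vectors involve different classes.

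In both cases the counts multiply. Since $1+r\ge(1+R)^{r/R}$ for $0\le r\le R$, there are at least $(1+R)^{\min(m,k)/8}=2^{\Omega(H(m,k))}$ distinct sums. ∎

**Lemma 2.** *For every integer $p\ge2$, the $\ell_p$ norm is independent. We have $K(L)=\Theta(L^2/\sqrt{\log L})$ for $p=2$, and $K(L)=\Theta(L^2)$ for $p\ge3$.*

*Proof.* The $p$-th roots of distinct $p$-th-power-free positive integers are linearly independent over $\mathbb Q$ [Bes40]. This gives independence.

By Landau's theorem [Lan08], the number $B(X)$ of positive sums of two squares up to $X$ is asymptotic to a positive constant times $X/\sqrt{\log X}$. If $j^2$ divides such a number, the quotient is again a sum of two squares. So at most
$$\sum_{j\ge2}B(X/j^2)=(\pi^2/6-1+o(1))B(X)$$
of them are not squarefree; here the terms with $j>\log X$ contribute $O(X/\log X)$. Hence $(1/3)B(L^2)\le K(L)\le B(2L^2)$ for large $L$.

For $p\ge3$, the number $x^p+y^p$ is $p$-th-power-free for a positive proportion of the integer pairs in $[1,L]^2$ [Gre92]. The equation $x^p+y^p=z^p+w^p$ has $O(L^2)$ integer solutions in $[1,L]^4$ [Hoo63, SW95]. By Cauchy–Schwarz, there are $\Omega(L^2)$ distinct $p$-th-power-free values. ∎

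**Proof of Theorem 2.** Put $L=\lfloor N/(3C)\rfloor$ and $m=\min(\lfloor n/2\rfloor,L^2)=\Theta(n)$. Claims 2 and 3 give a comparison family with at most $n+n$ points and $\log T=\Omega(H(n,K(L)))$. By Lemma 2 this is $\Omega(H)$. Now apply Lemma 1. When $n_0$ is large, $H$ exceeds any prescribed multiple of $\log N$, which absorbs the $O(\log N)$ losses. ∎

For any independent norm with $K(L)=\Theta(L^2)$, the same proof gives $H=H(n,N^2)$. This proves the lower bounds in Theorem 3(1).

**Proof of the lower bounds in Theorem 1.** For deterministic and random schemes, take $n=N^2$ in Theorem 2.

For a list of $S$ schemes, put $m=\lceil2\log_2S\rceil$. Choose $m$ subgrids of side $N'=\Theta(N/\sqrt m)$ whose mutual distances exceed their diameter. Suppose $\beta$ is below the bound for random schemes on a grid of side $N'$. By the minimax theorem, there is a distribution of instances in that grid which every $\beta$-bit scheme solves with probability less than $2/3$. Place an independent sample in each subgrid.

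An optimum of the union has no edges between subgrids, because rematching their endpoints inside the subgrids would shorten it. So a scheme that solves the union solves each sample. Otherwise, in a $w$-minimum matching of the union, we could substitute a $w$-minimum but non-optimal matching of that sample.

Each scheme thus solves the union with probability less than $(2/3)^m<1/S$, and some instance defeats the whole list. Since $N'=\Omega(\sqrt N)$, the stated bound follows. ∎

## 3 Upper Bounds and Non-Bipartite Matching

### 3.1 Weight Scheme

**Lemma 3.** *If the grid has $D$ distinct nonzero distances, then it has an exact scheme with $O(D\log N)$ bits.*

*Proof.* Let $x\in\mathbb R^D$ list the distances. For every integer vector $c$ with $\|c\|_1\le N^2$ and $c\cdot x>0$, impose the constraint $c\cdot z\ge1$ on $z\in\mathbb R^D$. A large multiple of $x$ is feasible. The constraints include $z_j\ge1$, so the polyhedron has a vertex.

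Multiply this vertex by the absolute determinant of $D$ independent constraints that define it. By Cramer's rule, we get a feasible integer vector with entries at most $(N^2+1)^D$. Give each pair of points the entry corresponding to its distance. Two perfect matchings have at most $N^2$ edges in total, so every strict comparison between them is preserved. ∎

Always $D\le N^2$, and for the Euclidean norm $D=O(N^2/\sqrt{\log N})$ by Landau's theorem. This completes Theorem 1 and Theorem 3(1).

Matchings with at most $n$ edges have at most $\binom{n+D}{n}$ different lengths. So the count in Claim 3 is also optimal for these norms, up to a constant in the exponent.

### 3.2 A Random Norm

Assume $\varepsilon\le1$. For each reduced vector $u=(u_1,u_2)$, choose $\xi_u$ independently and uniformly from $[0,\varepsilon/7]$. Put
$$\|v\|=\|v\|_2+\sum_u\xi_u\,u_1^{-4}\max\{(u_1+u_2)\|v\|_\infty,\ u_1\|v\|_1\}.$$
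The sum is at most $(\varepsilon/7)\sum_q4q^{-2}\|v\|_2\le\varepsilon\|v\|_2$. The norm is strictly convex and has the required symmetries.

**Claim 4.** *Let $v_1,\dots,v_r$ be distinct reduced vectors of width at most $N$, and let $c_1,\dots,c_r$ be integers, not all zero. Then for every $\eta\ge0$,*
$$\Pr\Big[\,\Big|\sum c_j\|v_j\|\Big|\le\eta\Big]\le14\eta N^4/\varepsilon.$$

*Proof.* Let $v_j$ have width $q_j$ and slope $s_j$, with $s_1<\dots<s_r$. For $u=v_i$ and $v=v_j$, the maximum above is the integer $q_iq_j(1+\max(s_i,s_j))$.

The matrix $(1+\max(s_i,s_j))$ is nonsingular. Indeed, row $i+1$ minus row $i$ is a positive multiple of the indicator of $\{1,\dots,i\}$, and the last row is a positive constant. So some $\xi_{v_i}$ has a nonzero coefficient in $\sum c_j\|v_j\|$, of absolute value at least $N^{-4}$. Condition on all other variables. ∎

**Proof of Theorem 3(2).** By Claim 4 with $\eta=0$, almost surely the lengths of all reduced vectors are linearly independent over $\mathbb Q$. The norm is then independent with $K(L)=\Theta(L^2)$, and Section 2 gives the lower bound.

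The length of a matching is determined by its multiset of edge vectors. For at most $n$ edges there are $E=2^{O(H(n,N^2))}$ such multisets. By Claim 4, with probability $1-O(N^{-4}/\varepsilon)$, any two have lengths that are equal or differ by at least $\eta=N^{-8}E^{-2}$.

The failure probabilities are summable over all $N$ and $n\le N^2$. By Borel–Cantelli, almost surely this separation holds for all large $N$ and all $n\le N^2$. The weights $\lfloor N^2d(a,b)/\eta\rfloor$ then preserve all strict comparisons, and have $O(H(n,N^2))$ bits. ∎

### 3.3 Non-Bipartite Matching

Here a scheme is defined on unordered pairs. Definition 1 and Lemma 1 apply unchanged once the colours are ignored.

**Proof of the upper bound in Theorem 3(3).** Use the random norm, and let $M$ be a perfect matching whose length exceeds the optimum by less than $1$. For $\lambda=1,2,4,\dots$, cut the plane into squares of side $\lambda/6$. No two edges of $M$ of Euclidean length at least $\lambda$ join the same two squares, since rematching inside the squares would save at least $\lambda$. Hence $M$ has $O(N^2/\lambda^2)$ edges with Euclidean length in $[\lambda,2\lambda)$, with an absolute constant.

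There are $O(\lambda^2)$ lattice vectors of such lengths. So the edge vectors of $M$ form one of $E$ multisets, from a collection that does not depend on $\xi$, where
$$\log E=O\Big(\sum_\lambda H(N^2/\lambda^2,\lambda^2)\Big)=O\Big(N\sum_{j\in\mathbb Z}(1+|j|)4^{-|j|}\Big)=O(N).$$
Apply the argument of Section 3.2 to this collection. Almost surely, for all large $N$, every non-optimal matching exceeds the optimum by at least $2^{-O(N)}$. Truncation to $O(N)$ bits is therefore exact. ∎

**Proof of the lower bounds in Theorem 3(3).** As in Claim 3, take $k=\lceil K(L)/C\rceil$ reduced vectors of width at most $L$, from distinct classes, with slopes in $[s,s+1/C]$. Put $W=CL$ and $z=(W,\lfloor sW\rfloor)$. Let $z^\perp$ be $z$ rotated by a right angle, and define $\phi(u)=\|u\|-\|2z-u\|$.

For each chosen $v$, consider its two largest integer multiples with $x$-coordinate at most $W$. Both equal $z+O(L)$, with a constant independent of $C$. Their $\phi$-values differ by the strict triangle inequality, so one of them, $u$, has $\phi(u)\ne0$. Then $\phi(u)$ has a nonzero component in the class of $\|v\|$, and in at most one other class. A basis chosen among these $k$ numbers must involve all $k$ classes. We thus get linearly independent numbers $\phi(u_1),\dots,\phi(u_r)$ with $r\ge k/2$, each of size $O(L)$.

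Take a Hamiltonian cycle with at least $2r$ edges in a square grid graph of even side $O(\sqrt r)$. Map the vertex $(i,j)$ to $2iz+2jz^\perp$, and subdivide each edge at its midpoint. Split the cycle at two original vertices into two paths with at least $r$ midpoints each.

Up to a rotation by right angles, a subdivided edge runs from a point $y$ to $y+2z$. Placing its middle vertex at $y+u_j$, at $y+2z-u_j$, or at $y+z$ contributes $\phi(u_j)$, $-\phi(u_j)$, or $0$ to the alternating sum.

For each $I\subseteq\{1,\dots,r\}$, choose signs for the numbers $\phi(u_j)$, $j\in I$, greedily so that all partial sums are $O(L)$. Realize this signed sum on the first path to get $P_I$, and on the second to get $Q_I$. The $2^r$ alternating sums are distinct, by linear independence.

For $I\ne J$, give the start of $P_I\cup Q_J$ potential $\|z\|/2$, and make both paths tight. Give the end the smaller of its two potentials. All potentials equal $\|z\|/2+O(L)$.

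Before the midpoints were moved, two non-consecutive vertices differed by $y=iz+jz^\perp$ with $i^2+j^2\ge2$. From $(i^2+j^2)z=iy-jy^\perp$ we get
$$\|y\|\ge\frac{i^2+j^2}{|i|+|j|}\,\|z\|.$$
The factor is at least $5/3$ unless $|i|=|j|=1$. In that case, strict convexity and compactness give $\|y\|\ge(1+c)\|z\|$, with $c>0$ depending only on the norm. So every non-edge has slack $\Omega(W)-O(L)$, which is positive for large $C$.

By $(\ast)$, we have a comparison family of size $2^{\Omega(K(L))}$ in a grid of side $O(L\sqrt{K(L)})$. If $K(L)=\Theta(L^2)$, take $L=\Theta(\sqrt N)$. For the Euclidean norm, take $L=\Theta(\sqrt N\log^{1/8}N)$. Lemma 1 gives the stated bounds. ∎

## 4 Conclusion

Black-box weights of $O(\log N)$ bits give an inverse-polynomial additive error [BEG24]. We showed that removing the error raises the requirement to $N^{2+o(1)}$ bits, and that neither randomness nor a polynomially long list of schemes changes this exponent. Our bounds do not cover weights computed from the whole instance, so they do not decide whether exact EWPM is in NC.

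Two further questions remain for the Euclidean norm. The first is whether plain truncation achieves $N^{2+o(1)}$ bits, since the scheme of Lemma 3 is only shown to exist. The second is whether $N^{1+o(1)}$ bits suffice in the non-bipartite case, as they do for the perturbed norm.
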